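# Detrending Nostalgic Adam: Paying only for the fluctuation of the gradients when bounding the regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for AdaGrad, AdamNC and Nostalgic Adam (NosAdam) scale with the raw second moment of the gradients. They are of order $\sqrt T$ even when the gradients hardly change. In this paper, we show that the unmodified algorithms satisfy a stronger bound, in which a trend chosen in hindsight is subtracted from the gradients. The bound holds for adversarial convex losses and allows constant momentum. On boxes and $\ell_p$ balls with $p>1$, a coordinate whose gradient has mean $\mu$ and variance $\sigma^2$ contributes $O(1+\sqrt T\sigma^2/\sqrt{\mu^2+\sigma^2})$ to the regret of NosAdam-HH, in place of $O(\sqrt{T(\mu^2+\sigma^2)})$. With equal weights, the trend may move at the price of its total variation. We prove that nostalgic hyper-harmonic weights lose this second property. On a general convex set, the variance bound has an additional geometric term, which is necessary up to a factor $\log T$.

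## 1 Introduction

Adaptive gradient methods divide a momentum vector $m_t$ by the root of a running average of squared gradients. In NosAdam [Huang et al., 2018], the step before projection is

$$\hat x_{t+1}=x_t-\frac{\alpha}{\sqrt t}\frac{m_t}{\sqrt{v_t}},\qquad v_t=\frac1{B_t}\sum_{k=1}^tb_kg_k^2,\qquad B_t=\sum_{k=1}^tb_k. \tag{1}$$

Equal weights give AdamNC, which is AdaGrad with momentum. The weights $b_t=t^{-\gamma}$ give NosAdam-HH.

Huang et al. [2018] assume that $B_t/t$ is non-increasing and $B_t/(tb_t^2)$ is non-decreasing. Up to factors depending on $\alpha$, the diameter and the largest momentum parameter, their main theorem bounds the regret by

$$\sum_i\sqrt{Tv_{T,i}}+\sum_{t,i}\beta_{1,t}\sqrt{tv_{t,i}}+\sum_i\sqrt{\frac{B_T}{Tb_T^2}\sum_tb_tg_{t,i}^2}. \tag{2}$$

For AdamNC, Alacaoglu et al. [2020] removed the middle term. The other two terms see only the magnitudes of the gradients, so they treat a constant gradient and a gradient with random signs alike. This matters under constraints, where gradients need not be small near the best point. Since $v_t$ is itself an uncentered average, one might expect that the algorithm cannot distinguish these cases either.

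In this paper, we show that it can. We make three contributions:

- We bound the regret of NosAdam through the gradients minus the best trend in hindsight (Theorem 1). The zero trend recovers (2) with its middle term replaced by a constant. The condition on $B_t/(tb_t^2)$ is not needed.
- We derive a variance bound for all admissible weights and all compact convex sets (Corollary 1). For equal weights, we derive a total variation bound on a class of sets that includes boxes and $\ell_p$ balls with $p>1$ (Corollary 2). These bounds can be $O(1)$ when (2) is of order $\sqrt T$.
- We prove lower bounds for the dependence on the variance, the total variation, the weights and the feasible set (Theorem 2).

## 2 Related Work

**AdaGrad, AdamNC and NosAdam** The bound $O(\sum_i(\sum_tg_{t,i}^2)^{1/2})$ is due to Duchi et al. [2011] and Streeter and McMahan [2010]. Reddi et al. [2018] and Huang et al. [2018] added decaying momentum and weights. Alacaoglu et al. [2020] allowed constant momentum, and our Lemma 1 starts from their decomposition of the gradient. Zou et al. [2019] studied increasing weights for non-convex problems. The regret bounds in this line of work all use uncentered gradients.

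**Variance and variation bounds** Hazan and Kale [2010] designed an algorithm whose regret on linear losses scales with $(\sum_t\|g_t-\mu\|^2)^{1/2}$. Chiang et al. [2012] obtained $(\sum_t\|g_t-g_{t-1}\|^2)^{1/2}$ using an extra prediction step. The latter guarantee holds on all bounded convex sets and depends more mildly on drift than ours. For independent noise of size $\sigma$, both give $\sigma\sqrt T$, whereas Corollary 1 gives $\sigma^2\sqrt T/|\mu|$ when $\sigma<|\mu|$. Our results concern the existing NosAdam update, which neither centers nor predicts gradients.

**AdaGrad under constraints** Levy et al. [2018] showed that AdaGrad adapts to smoothness when the gradient vanishes at the optimum. Ene et al. [2021] removed that assumption by accumulating iterate movements instead of gradients. Bojović et al. [2026] showed that a persistent gradient can slow AdaGrad on a composite objective. Theorem 2(c) uses the same slowing mechanism.

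**Curved feasible sets** Curvature gives logarithmic regret to other algorithms under growth or stochastic assumptions [Huang et al., 2017; Tsuchiya and Ito, 2024]. We use a coordinate-wise form of curvature, which boxes also satisfy, and we make no such assumptions on the losses.

## 3 Algorithm

Operations on vectors are coordinate-wise. For $w\ge0$, write $\langle y,z\rangle_w=\sum_iw_iy_iz_i$ and $\|z\|_w^2=\langle z,z\rangle_w$. We read $0/0$ as $0$, and $c/0$ as $\infty$ for $c>0$.

**Algorithm 1** NosAdam [Huang et al., 2018]

> **Input:** $x_1\in\mathcal F$, $\alpha>0$, weights $b_t>0$, $m_0=v_0=0$, $B_0=0$
>
> **for** $t=1$ **to** $T$ **do**
>
> - $g_t=\nabla f_t(x_t)$ and $B_t=B_{t-1}+b_t$
> - $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
> - $v_t=(B_{t-1}v_{t-1}+b_tg_t^2)/B_t$ and $a_t=\sqrt{tv_t}$
> - $x_{t+1}\in\operatorname{argmin}_{x\in\mathcal F}\{\langle m_t,x\rangle+\frac1{2\alpha}\|x-x_t\|_{a_t}^2\}$
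>
> **end for**

When $v_t>0$, the last line is the $\sqrt{v_t}$-weighted projection of (1). Otherwise any minimizer may be used. Subgradients may replace gradients.

The analysis rests on two facts. First, $B_t/t$ is non-increasing exactly when $tb_t\le B_t$ for all $t$. In that case, set $\omega_1=0$ and $\omega_t=1-(t-1)b_t/B_{t-1}\in[0,1]$ for $t\ge2$. With $a_0=0$, the recursion for $v_t$ gives

$$a_t^2-a_{t-1}^2=\omega_tv_t+(1-\omega_t)g_t^2. \tag{3}$$

Hence $\delta_t=a_t-a_{t-1}\ge0$. The number $\omega_t$ measures nostalgia, and it vanishes for equal weights.

Second, put $\Delta_t=x_t-x_{t+1}$ and $n_t=m_t-a_t\Delta_t/\alpha$. Optimality of $x_{t+1}$ means that

$$\langle n_t,y-x_{t+1}\rangle\ge0\qquad\text{for all }y\in\mathcal F. \tag{4}$$

The usual analysis uses only the sign in (4). We also use its size. A persistent gradient cannot keep moving the iterate in a bounded set, so it is eventually balanced by $n_t$. The left side of (4) then compensates for the growth of $a_t$.

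## 4 Convergence Analysis

We make the following assumptions throughout.

1. $\mathcal F\subset\mathbb R^d$ is compact and convex, with $\ell_\infty$ diameter $D>0$.
2. Each $f_t$ is convex and $\|g_t\|_\infty\le G$.
3. $B_t/t$ is non-increasing.
4. $1>\beta_1=\beta_{1,1}\ge\beta_{1,2}\ge\dots\ge0$. The remark after Theorem 1 removes this monotonicity.

The regret is $R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal F}\sum_{t=1}^Tf_t(u)$. Set

$$N=\frac1{1-\beta_1},\qquad\lambda=2N\Big(1+\frac D\alpha\Big),\qquad K_T=\max_{t\le T}\sqrt{\frac{B_t}{tb_t^2}}.$$

A *trend* is any sequence $\mu_1,\dots,\mu_T\in\mathbb R^d$. Its total variation is $\operatorname{TV}(\mu)=\sum_t\|\mu_t-\mu_{t-1}\|_1$, with $\mu_0=0$. The *detrended energy* of the gradients is

$$\mathcal E_T=\inf_{\mu_1,\dots,\mu_T}\Big\{\sum_{t,i}\frac{(g_{t,i}-\mu_{t,i})^2}{a_{t,i}}+\lambda\operatorname{TV}(\mu)\Big\}.$$

This is a weighted version of the denoising functional of Rudin et al. [1992]. Two further sums collect the rounds in which a gradient is far below or far above its running magnitude:

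$$\mathcal N_T=\sum_{t,i}\omega_t\frac{(v_{t,i}-9g_{t,i}^2)_+}{a_{t,i}},\qquad\mathcal S_T=\sum_{t,i}\frac{(g_{t,i}^2-9v_{t,i})_+}{a_{t,i}}.$$

Call $(n,x)$ a *supporting pair* if $x$ minimizes $\langle n,\cdot\rangle$ over $\mathcal F$. Define

$$\psi(\epsilon)=\max\big\{\epsilon\|y-x\|_{|n|}^2-\langle n,y-x\rangle\big\},\qquad\Lambda_T=\sum_{t=1}^T\psi\Big(\frac{18}{\alpha\sqrt t}\Big),$$

where the maximum is over $y\in\mathcal F$ and supporting pairs with $\|n\|_1=1$. It is attained by compactness. The function $\psi$ is non-decreasing, and $0\le\psi(\epsilon)\le\epsilon D^2$.

For $\kappa>0$, we call $\mathcal F$ *$\kappa$-curved* if $\psi(\kappa)=0$. Equivalently, every supporting pair satisfies

$$\langle n,y-x\rangle\ge\kappa\sum_i|n_i|(y_i-x_i)^2\qquad\text{for all }y\in\mathcal F. \tag{5}$$

On such a set, $\Lambda_T$ is bounded in $T$. Section 5 gives examples.

**Theorem 1** (Detrended regret of NosAdam)**.** *For every $u\in\mathcal F$,*

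$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\Big(N+\frac12\Big)\alpha\,\mathcal E_T+(N-1)D\max_t\|g_t\|_1+Y_T,$$

*where $Y_T$ may be any of the following:*

$$\begin{aligned}
\text{(i)}\quad&\frac{D^2}{2\alpha}\sum_i\sqrt{Tv_{T,i}};\\
\text{(ii)}\quad&\frac{D^2}\alpha\big(117\,\mathcal E_T+\mathcal N_T+\mathcal S_T+dG\big)+\frac32dG\Lambda_T;\\
\text{(iii)}\quad&\frac{D^2}\alpha\Big(108\,\mathcal E_T+\mathcal N_T+dG\max\Big\{1,\frac{18}{\alpha\kappa}\Big\}\Big),\quad\text{if }\mathcal F\text{ is }\kappa\text{-curved}.
\end{aligned}$$

*By convexity, the same bounds hold for $R_T$.*

**Remark:** The zero trend gives $\mathcal E_T\le2K_T\sum_i(\sum_tb_tg_{t,i}^2)^{1/2}$, by (10) and (11) below. When $B_t/(tb_t^2)$ is non-decreasing, this is twice the last term of (2). Thus (i) recovers the bound of Huang et al. [2018], with the middle term replaced by a constant.¹ For an arbitrary schedule $0\le\beta_{1,t}\le\beta_1$, the theorem holds with $N\mathcal E_T$ in place of $\mathcal E_T$ and $2N\sum_t\beta_{1,t}$ in place of $N-1$.

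The improvement comes from (ii) and (iii). Our first corollary uses a constant center.

**Corollary 1** (Variance bound)**.** *There is $C=C(\alpha,D,\beta_1)$ such that, for every $\mu\in[-G,G]^d$,*

$$R_T\le CK_T\sum_i\min\Bigg\{\sqrt{\sum_tb_t(g_{t,i}-\mu_i)^2},\ \sum_t\frac{b_t(g_{t,i}-\mu_i)^2}{|\mu_i|\sqrt{B_t}}\Bigg\}+CdG(1+\Lambda_T).$$

*In particular, let $b_t=t^{-\gamma}$ with $0\le\gamma<1$. If the gradients are random and $\mathbb E(g_{t,i}-\mu_i)^2\le\sigma_i^2$ for all $t$, then*

$$\mathbb ER_T\le\frac{2C\sqrt T}{1-\gamma}\sum_i\frac{\sigma_i^2}{\max\{\sigma_i,|\mu_i|\}}+CdG(1+\Lambda_T).$$

No independence is assumed. Compared with (2), the coefficient of $\sqrt T$ in coordinate $i$ is multiplied by a factor of order $\sigma_i^2/(\mu_i^2+\sigma_i^2)$. Our second corollary lets the center move.

**Corollary 2** (Trend bound for AdaGrad and AdamNC)**.** *Let $b_t\equiv1$ and let $\mathcal F$ be $\kappa$-curved. There is $C=C(\alpha,D,\beta_1,\kappa)$ such that, for every trend,*

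$$R_T\le C\Big(\sum_i\sqrt{\sum_t(g_{t,i}-\mu_{t,i})^2}+\operatorname{TV}(\mu)+dG\Big).$$

*Suppose also that each $f_t$ is convex and $L$-smooth on $\mathbb R^d$, and let $x^*$ minimize $\sum_tf_t$ over $\mathcal F$. Then $g_t$ may be replaced by $\nabla f_t(x^*)$ in this bound, at an additive cost of $C^2dL/2$.*

For example, if each coordinate of the gradient sequence consists of at most $k$ monotone pieces, then $R_T=O(kdG)$ for all $T$. Both (2) and the variance bound can be of order $\sqrt T$ on such sequences.

¹ The last term of their printed bound carries a factor $\beta_1$, which has to be removed. For $\beta_1=0$, $\alpha=T=1$, $\mathcal F=[0,1]$, $f_1(x)=x$ and $x_1=1$, the regret is $1$ and the printed bound is $1/2$.

## 5 Examples and Lower Bounds

We first identify curved sets.

**Proposition 1** (Curved sets)**.**

*(a) An axis-parallel box is $1/D$-curved.*

*(b) An $\ell_p$ ball with $1<p<\infty$ is $\frac{p-1}{(2p-1)D}$-curved, in every dimension.*

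*(c) Finite products of $\kappa$-curved sets are $\kappa$-curved. So are finite intersections with non-empty interior.*

*(d) If a polytope has non-empty interior and is not an axis-parallel box, then $\psi(\epsilon)\ge c\epsilon$ for some $c>0$.*

The next theorem tests the upper bounds on linear losses. Let $R_T^{\rm const}$ be the supremum of the regret over $x_1\in\mathcal F$ and constant losses $f_t=\langle g,\cdot\rangle$ with $\|g\|_1\le1$.

**Theorem 2** (Lower bounds for NosAdam)**.**

*(a) Let $\mathcal F=[0,D]$, $x_1=0$, and let $T$ be even. Let $k,\ell\ge1$ be integers with $\beta_1^\ell\le1/4$, $5\alpha\ell\le D\sqrt T$ and $24k\ell\le T$. There are gradients $g_t\in\{-1,1\}$ such that*

$$\operatorname{TV}(g)=1+4k,\qquad\sigma^2:=\frac1T\sum_t(g_t-1)^2=\frac{8k\ell}T,\qquad\mathcal E_T\le\lambda+\frac{12k\ell}{\sqrt T},$$

*$\mathcal N_T=\mathcal S_T=0$, and*

$$R_T\ge\frac{\alpha k\ell}{8\sqrt T}-(N-1)D.$$

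*(b) Let $\mathcal F=[0,D]$, $x_1=0$ and $b_t=t^{-\gamma}$ with $0<\gamma<1$. There is $c_\gamma>0$ such that, for all large $T$, some gradients with $|g_t|\le1$ and $\operatorname{TV}(g)\le3$ give $R_T\ge c_\gamma D^2\sqrt T/\alpha$.*

*(c) For every $\mathcal F$ and every $T$ with $12\alpha\sqrt T\ge D$,*

$$R_T^{\rm const}\ge\frac T3\,\psi\Big(\frac1{24\alpha\sqrt T}\Big).$$

*Consequently $\Lambda_T\le C(1+R_T^{\rm const}\log T)$ for all $T\ge2$, with $C=C(\alpha,D)$.*

**Variance and Total Variation** Part (a) gives $R_T\ge\alpha\sigma^2\sqrt T/64-O(1)$, which matches the quadratic dependence on $\sigma$ in Corollary 1. Taking $\ell$ of order $\sqrt T$ shows that the linear dependence on total variation in Corollary 2 is sharp, for variations up to order $\sqrt T$.

**Nostalgic Weights** Consider NosAdam-HH on an interval, with gradients of total variation at most $3$. Its worst-case regret is $O(1)$ for $\gamma=0$ and $\Theta(\sqrt T)$ for every $0<\gamma<1$. In particular, $\mathcal N_T$ cannot be removed from Theorem 1(iii).

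**Feasible Sets** Constant losses have zero variance. Part (c) therefore shows that, on every fixed set, the growth of the geometric term in Corollary 1 is necessary up to $\log T$. Among polytopes with non-empty interior, Corollary 2 holds exactly for axis-parallel boxes.

## 6 Conclusions

Although NosAdam stores raw second moments, on curved sets its regret is controlled by the fluctuation of the gradients. All admissible weights adapt to a constant center. Within the hyper-harmonic family with $0\le\gamma<1$, only equal weights adapt to every trend of bounded variation. We have not optimized the numerical constants. For general sets, we leave open the logarithmic gap in Theorem 2(c) and whether $\mathcal S_T$ is needed in Theorem 1(ii).

# Appendix

## A Curved sets and lower bounds: quantitative examples

*Proof of Proposition 1.* (a) For a supporting pair of a box, every product $n_i(y_i-x_i)$ is non-negative. It therefore equals $|n_i||y_i-x_i|\ge|n_i|(y_i-x_i)^2/D$.

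(b) By translation and scaling, consider the unit ball, so that $D=2$. Let $\phi(s)=|s|^p/p$. Then $\phi'$ is increasing and absolutely continuous, and $\phi''\ge(p-1)|\phi'|$ almost everywhere on $[-1,1]$.

For $r,s\in[-1,1]$, put $w=|\phi'(s)-\phi'(r)|$. Between $r$ and $s$ we have $|\phi'|\ge|\phi'(r)|-w$. Hence $w\ge(p-1)|s-r|(|\phi'(r)|-w)$. Since $|s-r|\le2$, this gives $w\ge\frac{p-1}{2p-1}|\phi'(r)||s-r|$. Integrating,

$$\phi(s)-\phi(r)-\phi'(r)(s-r)\ge\frac{p-1}{2(2p-1)}|\phi'(r)|(s-r)^2.$$

A supporting pair with $n\ne0$ has $\|x\|_p=1$ and, after positive scaling, $n_i=-\phi'(x_i)$. Sum the display over $(r,s)=(x_i,y_i)$ and use $\sum_i\phi(y_i)\le\sum_i\phi(x_i)$. This gives (5).

(c) For products, add (5) over the factors. For an intersection with non-empty interior, the normal cone is the sum of the normal cones [Rockafellar, 1970, Corollary 23.8.1]. Thus $n=\sum_jn^{(j)}$, where $(n^{(j)},x)$ supports the $j$-th set. Add the inequalities (5) and use $|n|\le\sum_j|n^{(j)}|$.

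(d) Some facet has an inner normal $n$, with $\|n\|_1=1$, that has two non-zero entries $n_i,n_j$. Take $x$ in the relative interior of that facet, and $y=x+\eta(e_i/n_i-e_j/n_j)$ with small $\eta>0$. Then $y\in\mathcal F$, $\langle n,y-x\rangle=0$ and $\|y-x\|_{|n|}^2>0$. □

*Proof of Theorem 2(a).* Place $k$ consecutive blocks of $12\ell$ rounds immediately after round $T/2$. Let $g_t=-1$ in the first $2\ell$ rounds of each block, and $g_t=1$ in all other rounds. Then $v_t=1$ and $a_t=\sqrt t$. The values of $\operatorname{TV}(g)$, $\sigma^2$, $\mathcal N_T$ and $\mathcal S_T$ follow. The trend $\mu_t\equiv1$ gives $\mathcal E_T\le\lambda+8k\ell\sqrt{2/T}$.

The iterate stays at $0$ until the first block. We always have $|m_t|\le1$. Since $\beta_1^\ell\le1/4$, we have $m_t\le-1/2$ in rounds $\ell+1,\dots,2\ell$ of a block, and $m_t\ge1/2$ in its last $9\ell$ rounds.

During the first $3\ell$ rounds of a block, the iterate rises by at most $3\ell\alpha\sqrt{2/T}<4.5\ell\alpha/\sqrt T<D$. Each of the last $9\ell$ rounds lowers it by at least $\alpha/(2\sqrt T)$, or takes it to $0$. So every block ends at $0$, the point $D$ is never reached, and $x_{T+1}=0$.

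Apply identity (6) of Appendix B with $u=0$, using the notation introduced there. We have $p_t=0$, because either $x_{t+1}=0$ or $n_t=0$. Together with (7), this yields $R_T\ge\alpha Q/2-(N-1)D$. Each of the $k\ell$ rounds identified above with $m_t\le-1/2$ is unprojected and contributes at least $1/(4\sqrt T)$ to $Q$. □

*Proof of Theorem 2(b).* Fix an integer $M\ge3$ with $(1-\gamma)M^\gamma\ge48^2$. Let $s=2\lfloor T/(2M+2)\rfloor$ and $\epsilon=D/(\alpha\sqrt s)$. For large $T$, we have $\epsilon\le1/6$ and $\beta_1^{s/2}\le\epsilon/4$. Set

$$g_t=\begin{cases}1,&t\le s,\\-\epsilon,&s<t\le2s,\\0,&2s<t\le T-s,\\4\epsilon,&t>T-s.\end{cases}$$

Then $\operatorname{TV}(g)=2+6\epsilon\le3$.

The iterate stays at $0$ in the first phase. In the second phase $m_t$ is non-increasing, and $m_t\le-\epsilon+2\beta_1^{s/2}\le-\epsilon/2$ in its last $s/2$ rounds. In the third phase $m_t\le0$. Hence $x_t$ is non-decreasing up to $y=x_{T-s+1}$. Since $a_t\le\sqrt{2s}$ in the second phase,

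$$y\ge\min\Big\{D,\ \frac s2\cdot\frac{\alpha\epsilon}{2\sqrt{2s}}\Big\}\ge\frac D6.$$

In the last phase $m_t\le4\epsilon$ and $t>Ms$. Using $j^{1-\gamma}\le B_j\le j^{1-\gamma}/(1-\gamma)$, we get

$$a_t^2\ge a_{Ms}^2\ge Ms\frac{B_s}{B_{Ms}}\ge(1-\gamma)M^\gamma s\ge48^2s.$$

The iterate therefore falls by at most $4\alpha\epsilon s/(48\sqrt s)=D/12\le y/2$ during that phase. Comparing with $u=0$,

$$R_T\ge-\epsilon sy+4\epsilon s\cdot\frac y2\ge\frac{D^2\sqrt s}{6\alpha}.\qquad\square$$

*Proof of Theorem 2(c).* Let $\epsilon=1/(24\alpha\sqrt T)$ and let $(n,x,y)$ attain $\psi(\epsilon)$. We may assume $\psi(\epsilon)>0$. With $r=\|y-x\|_{|n|}$, both $\psi(\epsilon)$ and $\langle n,y-x\rangle$ are at most $\epsilon r^2$.

Put $h=n+\epsilon|n|(y-x)$. Since $\epsilon D\le1/2$, we have $|n|/2\le|h|\le3|n|/2$. Run the algorithm from $x_1=y$ with the constant gradient $g=2h/3$.

Here $a_t=\sqrt t|g|$, and $m_t$ is a multiple of $g$ with coefficient in $(0,1]$. Applying (4) at the point $x_t$ gives

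$$\frac{\sqrt t}{2\alpha}\|\Delta_t\|_{|n|}^2\le\frac{\sqrt t}\alpha\|\Delta_t\|_{|h|}^2\le\langle h,\Delta_t\rangle.$$

Fix $t\le T$ and let $\rho=\|y-x_t\|_{|n|}$. By Cauchy–Schwarz and $\sum_{j\le T}j^{-1/2}\le2\sqrt T$,

$$\rho^2\le4\alpha\sqrt T\,\langle h,y-x_t\rangle\le4\alpha\sqrt T\big(\langle n,y-x\rangle+\epsilon r\rho\big)\le\frac{r^2+r\rho}6.$$

Thus $\rho\le r/2$, and

$$\langle h,x_t-x\rangle\ge\epsilon\langle y-x,x_t-x\rangle_{|n|}\ge\epsilon(r^2-r\rho)\ge\psi(\epsilon)/2.$$

Summing over $t$ and multiplying by $2/3$ proves the first claim.

The quantity $R_T^{\rm const}$ is non-decreasing in $T$. For $t\le T$, let $s=\lfloor t/432^2\rfloor$. Once $t$ exceeds a constant depending on $D/\alpha$, the first claim applies at horizon $s$ and gives

$$\psi\Big(\frac{18}{\alpha\sqrt t}\Big)\le\psi\Big(\frac1{24\alpha\sqrt s}\Big)\le\frac{3R_T^{\rm const}}s\le\frac{6\cdot432^2R_T^{\rm const}}t.$$

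Sum over $t$, using $\psi(\epsilon)\le\epsilon D^2$ for the remaining initial terms. □

## B Detrended convergence of Nostalgic Adam

We prove three lemmas and then combine them. Fix $u\in\mathcal F$ and define

$$p_t=\langle n_t,u-x_{t+1}\rangle\ge0,\qquad P=\sum_t\langle m_t,\Delta_t\rangle,$$

$$Q=\frac1{\alpha^2}\sum_t\|\Delta_t\|_{a_t}^2=\sum_{t,i}\frac{(m_{t,i}-n_{t,i})^2}{a_{t,i}}.$$

Let $c_t=\beta_{1,t}/(1-\beta_{1,t})$ for $t\le T$, and $c_{T+1}=0$.

**Lemma 1.** *We have*

$$\begin{aligned}\sum_t\langle g_t,x_t-u\rangle={}&\sum_t(1+c_t)\langle m_t,\Delta_t\rangle-\frac\alpha2Q+\sum_t(c_t-c_{t+1})\langle m_t,x_{t+1}-u\rangle\\&+\sum_t\Big(\frac{\|x_t-u\|_{\delta_t}^2}{2\alpha}-p_t\Big)-\frac{\|x_{T+1}-u\|_{a_T}^2}{2\alpha}.\end{aligned}\tag{6}$$

*Moreover,*

$$\langle m_t,\Delta_t\rangle\ge\frac{\|\Delta_t\|_{a_t}^2}\alpha,\qquad\Big|\sum_t(c_t-c_{t+1})\langle m_t,x_{t+1}-u\rangle\Big|\le(N-1)D\max_t\|g_t\|_1.\tag{7}$$

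*Proof.* Substitute $g_t=(1+c_t)m_t-c_tm_{t-1}$ and shift the index. This gives

$$\sum_t\langle g_t,x_t-u\rangle=\sum_t(1+c_t)\langle m_t,\Delta_t\rangle+\sum_t(1+c_t-c_{t+1})\langle m_t,x_{t+1}-u\rangle.$$

By the definition of $n_t$,

$$\langle m_t,x_{t+1}-u\rangle=-p_t+\frac1{2\alpha}\big(\|x_t-u\|_{a_t}^2-\|x_{t+1}-u\|_{a_t}^2-\|\Delta_t\|_{a_t}^2\big).$$

Summing this identity gives (6). The first part of (7) is (4) with $y=x_t$. The second follows from $\sum_t|c_t-c_{t+1}|=N-1$ and $\|m_t\|_1\le\max_k\|g_k\|_1$. □

The next lemma bounds the movement of the iterates. It also shows that $n_t$ is close to $g_t$ on average. The trend is telescoped in the way a fixed regularizer is telescoped in composite mirror descent [Duchi et al., 2010].

**Lemma 2.** *We have $\alpha Q\le P\le\alpha\mathcal E_T$ and*

$$\sum_{(t,i):\,a_{t,i}>G}\frac{(g_{t,i}-n_{t,i})^2}{a_{t,i}}\le12\,\mathcal E_T.$$

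*Proof.* The inequality $\alpha Q\le P$ follows from (7).

Fix a trend. Put $\xi_t=g_t-\mu_t$, $A=\sum_{t,i}\xi_{t,i}^2/a_{t,i}$ and $V=\operatorname{TV}(\mu)$, and assume $A<\infty$. Clipping the trend to $[-G,G]^d$ increases neither $A$ nor $V$, so assume also that $\|\mu_t\|_\infty\le G$.

Let $w_{t,k}=(1-\beta_{1,k})\prod_{j=k+1}^t\beta_{1,j}$ for $k\le t$. Then $\sum_kw_{t,k}\le1$. Since the momentum parameters are non-increasing, also $\sum_tw_{t,k}\le1$.

Write $\bar\mu_t=\sum_kw_{t,k}\mu_k$, $\bar\xi_t=\sum_kw_{t,k}\xi_k$ and $z_t=\bar\mu_t-\mu_t$. Then $m_t=\mu_t+z_t+\bar\xi_t$. Jensen's inequality and the monotonicity of $a_t$ give

$$\sum_{t,i}\frac{\bar\xi_{t,i}^2}{a_{t,i}}\le\sum_{k,i}\frac{\xi_{k,i}^2}{a_{k,i}}\sum_{t\ge k}w_{t,k}\le A.$$

The recursion $z_t=\beta_{1,t}(z_{t-1}+\mu_{t-1}-\mu_t)$, with $z_0=0$, gives $\sum_t\|z_t\|_1\le(N-1)V$. Summation by parts gives

$$\sum_t\langle\mu_t,\Delta_t\rangle=\sum_t\langle\mu_t-\mu_{t-1},x_t-x_{T+1}\rangle\le DV.$$

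Applying Young's inequality to $\langle\bar\xi_t,\Delta_t\rangle$, we obtain

$$P\le DV+(N-1)DV+\frac\alpha2A+\frac\alpha2Q.$$

Since $\alpha Q\le P$, it follows that $P\le\alpha A+2NDV\le\alpha(A+\lambda V)$.

Finally, $g_t-n_t=(m_t-n_t)+\xi_t-\bar\xi_t-z_t$. When $a_{t,i}>G$, the bound $|z_{t,i}|\le2G$ gives $z_{t,i}^2/a_{t,i}\le2|z_{t,i}|$. The sum in the lemma is therefore at most

$$4\big(Q+2A+2(N-1)V\big)\le12(A+\lambda V).$$

Take the infimum over trends. □

**Lemma 3.** *Fix $(t,i)$ with $a_{t,i}>0$ and omit the indices. Let $\nu=\omega(v-9g^2)_+/a$ and $\zeta=(g^2-9v)_+/a$. Then*

$$\delta\le\nu+\frac{9(g-n)^2}a+\frac{18G}a|n|,\tag{8}$$

$$\delta\le\nu+\zeta+\frac{9(g-n)^2}a+\frac{18}{\sqrt t}|n|.\tag{9}$$

*Proof.* For $0\le s\le|g|$, we have $s^2\le2s|n|+(g-n)^2$. This is immediate if $|n|\ge s$. Otherwise it follows from $(g-n)^2\ge(s-|n|)^2$.

By (3), $a\delta\le\omega v+(1-\omega)g^2$. The right side is at most $9g^2+a\nu$. Taking $s=|g|$ gives (8).

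Considering the cases $v\ge g^2$ and $v<g^2$ separately shows that the right side is also at most $9\min\{v,g^2\}+a\nu+a\zeta$. Take $s=\min\{\sqrt v,|g|\}$. Since $s/a\le1/\sqrt t$, this gives (9). □

*Proof of Theorem 1.* By (7) and Lemma 2, the first sum on the right of (6) is at most $NP\le N\alpha\mathcal E_T$. Using $p_t\ge0$ and $\sum_t\|x_t-u\|_{\delta_t}^2\le D^2\sum_ia_{T,i}$ proves (i).

For the other two bounds, use

$$\|x_t-u\|_{\delta_t}^2\le2\|x_{t+1}-u\|_{\delta_t}^2+2\|\Delta_t\|_{a_t}^2.$$

Lemmas 1 and 2 then give the inequality of the theorem with $Y_T$ replaced by

$$X=\sum_t\Big(\frac1\alpha\|x_{t+1}-u\|_{\delta_t}^2-p_t\Big).$$

It remains to bound $X$. By (4), each $(n_t,x_{t+1})$ is a supporting pair.

For (iii), let $G'=G\max\{1,18/(\alpha\kappa)\}$. The increments $\delta_{t,i}$ with $a_{t,i}\le G'$ sum to at most $dG'$. Apply (8) to all other increments. In round $t$, the last terms of (8) contribute at most $\kappa\|x_{t+1}-u\|_{|n_t|}^2$ to $X$, which is at most $p_t$ by (5). Lemma 2 now gives

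$$X\le\frac{D^2}\alpha\big(dG'+\mathcal N_T+108\,\mathcal E_T\big).$$

For (ii), the increments with $a_{t,i}\le G$ sum to at most $dG$. Apply (9) to the others. Lemma 2 and the definition of $\psi$ give

$$X\le\frac{D^2}\alpha\big(dG+\mathcal N_T+\mathcal S_T+108\,\mathcal E_T\big)+\sum_t\|n_t\|_1\,\psi\Big(\frac{18}{\alpha\sqrt t}\Big).$$

Since $|m_{t,i}|\le G$ and $a_{t,i}\le G\sqrt t$, Young's inequality gives

$$|n_{t,i}|\le G+|m_{t,i}-n_{t,i}|\le\frac32G+\frac{\sqrt t}2\cdot\frac{(m_{t,i}-n_{t,i})^2}{a_{t,i}}.$$

Use $\psi(\epsilon)\le\epsilon D^2$ on the second part. The last sum in the bound on $X$ is then at most $\frac32dG\Lambda_T+9D^2Q/\alpha$. As $Q\le\mathcal E_T$, this proves (ii). □

**Remark:** Monotonicity of $\beta_{1,t}$ was used twice. Without it, $\sum_tw_{t,k}\le N$, so Lemma 2 holds with $N\mathcal E_T$. Also $\sum_t|c_t-c_{t+1}|\le2N\sum_t\beta_{1,t}$. This proves the extension stated after Theorem 1.

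For the corollaries, we use the standard telescoping inequality

$$\sum_t\frac{y_t}{\sqrt{y_1+\dots+y_t}}\le2\sqrt{\sum_ty_t}\qquad(y_t\ge0).\tag{10}$$

*Proof of Corollary 1.* Fix a coordinate and omit its index. Write $K=K_T$ and $\xi_t=g_t-\mu$, and set

$$Z_t=\sum_{k\le t}b_kg_k^2,\qquad W_t=\sum_{k\le t}b_k\xi_k^2,\qquad J=\sum_t\frac{b_t\xi_t^2}{\sqrt{B_t\mu^2+W_t}}.$$

By (10), $J$ is at most twice the minimum in the corollary. From $a_t=\sqrt{tZ_t/B_t}$, the definition of $K$ and $tb_t\le B_t$, we get

$$\frac{\sqrt{Z_t}}{Kb_t}\le a_t\le K\sqrt{Z_t}.\tag{11}$$

The triangle inequality gives $\big|\sqrt{Z_t}-|\mu|\sqrt{B_t}\big|\le\sqrt{W_t}$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $B_t\mu^2\le4W_t$.

*Rounds $t\le\tau$.* We have $\sqrt{Z_\tau}\le3\sqrt{W_\tau}$ and $J\ge\sqrt{W_\tau/5}$. By (10), (11) and (3),

$$\sum_{t\le\tau}\frac{g_t^2}{a_t}\le2K\sqrt{Z_\tau}\le6\sqrt5KJ,\qquad\sum_{t\le\tau}\frac{\omega_tv_t}{a_t}\le2a_\tau\le6\sqrt5KJ.$$

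These two sums bound the contributions of these rounds to $\mathcal S_T$ and $\mathcal N_T$, respectively.

*Rounds $t>\tau$.* Here $\mu^2/4\le v_t\le9\mu^2/4$ and $B_t\mu^2+W_t\le5Z_t$. Thus (11) gives $\sum_{t>\tau}\xi_t^2/a_t\le\sqrt5KJ$.

If $v_t>9g_t^2$, then $|g_t|<|\mu|/2$, so $v_t\le9\xi_t^2$. If $g_t^2>9v_t$, then $|g_t|>3|\mu|/2$, so $g_t^2\le9\xi_t^2$. These rounds therefore contribute at most $9\sqrt5KJ$ to $\mathcal N_T+\mathcal S_T$.

In each coordinate, take the trend $\mu\mathbf 1\{t>\tau\}$. Summing over coordinates,

$$\mathcal E_T\le7\sqrt5K\sum_iJ_i+\lambda dG,\qquad\mathcal N_T+\mathcal S_T\le21\sqrt5K\sum_iJ_i.$$

Theorem 1(ii) gives the first claim.

For the second claim, Jensen's inequality and (10) bound the expectations of the two entries of the minimum by $\sigma_i\sqrt{B_T}$ and $2\sigma_i^2\sqrt{B_T}/|\mu_i|$. Finally, $B_t\le t^{1-\gamma}/(1-\gamma)$ gives $K_T\sqrt{B_T}\le\sqrt T/(1-\gamma)$. □

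*Proof of Corollary 2.* Now $\mathcal N_T=0$ and $a_t^2=\sum_{k\le t}g_k^2$. Fix a coordinate. Let $W=\sum_t(g_t-\mu_t)^2$, and let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $a_t^2\le W$. The trend $\mu_t'=\mu_t\mathbf 1\{t>\tau\}$ has no larger total variation than $\mu_t$. By (10),

$$\sum_t\frac{(g_t-\mu_t')^2}{a_t}\le2a_\tau+\sqrt W\le3\sqrt W.$$

Theorem 1(iii) gives the first bound, with $\sum_t\langle g_t,x_t-u\rangle$ on the left for any $u\in\mathcal F$.

For smooth losses, put $r_t=g_t-\nabla f_t(x^*)$. A convex $L$-smooth function on $\mathbb R^d$ satisfies [Nesterov, 2004, Theorem 2.1.5]

$$f_t(x_t)-f_t(x^*)\le\langle g_t,x_t-x^*\rangle-\frac{\|r_t\|_2^2}{2L}.$$

Let $\rho_i=(\sum_tr_{t,i}^2)^{1/2}$. By the triangle inequality, replacing $g_t$ with $\nabla f_t(x^*)$ costs at most

$$\sum_i\Big(C\rho_i-\frac{\rho_i^2}{2L}\Big)\le\frac{C^2dL}2.\qquad\square$$
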